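# SUBSPACE PREFERENCE THROUGH PAIRS OF SAMPLES: A SHORT PROOF FOR AULC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Area Under the Learning Curve (AULC) scores a feature subspace by the local variation of the response under a Gaussian smoother of prescribed trace. Anonymous (2026) introduced it and argued that, for noiseless data and large samples, it prefers the minimal sufficient subspace to both smaller and larger ones. We give a short, self-contained proof of this theorem with all of its rates. The idea is to bound the expected variation above and below by expectations over only two sample points. This removes the variation decomposition, the local covariance matrices and the Taylor expansions of the original proof. It also shows that two hypotheses are unnecessary: kernel-local non-degeneracy and independence of the redundant features.

## 1 INTRODUCTION

A criterion for feature selection must detect two errors: dropping a variable that matters, and keeping one that does not. AULC (Anonymous, 2026) is designed to detect both without a sparsity penalty. Suppose that $Y=m(X^*)$, and consider subspaces $X^-\subsetneq X^*\subsetneq X^+$. The main theorem of that paper states that, under regularity conditions and for all large $n$,

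$$\mathrm{AULC}_n^{X^*}<\mathrm{AULC}_n^{X^-}\qquad\text{and}\qquad \mathrm{AULC}_n^{X^*}<\mathrm{AULC}_n^{X^+}. \tag{1}$$

The original approach studies the whole weighted neighborhood of each sample. It decomposes the variation, splits the neighborhood into near and far points, and expands $m$ to first order. The expansion produces a local covariance matrix, whose two-sided bounds are assumed. The bandwidth is treated as deterministic, although it is determined by the sample.

We work with a single pair of samples instead. In dimension $d$, the weight linking the pair has a Gaussian tail on the scale $n^{-1/d}$, and is of constant order on average when the pair is close on that scale. The theorem then reduces to two elementary integrals. The contributions are:

- We prove this reduction for the actual, sample-dependent bandwidth, using a count of cubes and Markov's inequality.
- We deduce Eq. 1 and its rates. The lower bound follows from the mean value theorem along one coordinate, so there is no remainder to control.
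- We remove the assumed covariance bounds and the independence of the added features.

## 2 RELATED WORK

The criterion and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its overall plan: underselection leaves a positive floor, and overselection slows convergence to zero. Our proof of the floor is a condensed form of the argument given there. An earlier criterion of the same kind is the Delta test, which selects variables by minimizing squared response differences between nearest neighbors (Eirola et al., 2008; 2014). Liitiäinen et al. (2008) give finite-sample bounds on nearest-neighbor distances.

Our tools are classical. Bounding reciprocal kernel masses by a covering number is a standard step in consistency proofs for kernel regression (Devroye & Wagner, 1980; Györfi et al., 2002, Chapter 5). We apply it to the trace constraint. Our two-point expectations are nonlocal energies of the type studied by Bourgain et al. (2001). Such energies, and their estimation by translating the function, are common in graph-based learning (Green et al., 2021; Daniušis, 2026). No result from these works is assumed below.

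## 3 THE AULC FRAMEWORK

The definitions in this section are those of Anonymous (2026).

### 3.1 Kernel Weights and Data Variation

Let $X\in\mathbb R^d$, $d\ge1$, be a candidate feature subspace with a density, and let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$. For a bandwidth $h>0$, set

$$K_h(u)=e^{-\|u\|^2/(2h)},\qquad D_k=\sum_{i=1}^nK_h(X_k-X_i),\qquad W_{ki}=\frac{K_h(X_k-X_i)}{D_k}.$$

Note that $D_k\ge1$ and $W_{ki}\le W_{kk}=1/D_k$. For a linear correction $\Sigma\in\mathbb R^{1\times d}$, put $T_i=Y_i-\Sigma X_i$. The data variation is

$$\hat I_n(h,\Sigma)=\frac1n\sum_{k=1}^nV_k,\qquad V_k=\frac12\sum_{i,j}W_{ki}W_{kj}(T_i-T_j)^2. \tag{2}$$

Thus $V_k$ is the variance of the values $T_i$ under the probability vector $(W_{ki})_i$.

### 3.2 Complexity and AULC

The complexity is $C_n(h)=\frac1n\sum_kW_{kk}$. The sample points are almost surely distinct, so $C_n$ decreases continuously and strictly from $1$ to $1/n$. For $c\in(0,1)$ and $n>1/c$, let $h_n$ be the unique solution of $C_n(h_n)=c$. It is a symmetric function of $X_1,\dots,X_n$. Define

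$$\mathcal I_n^X(c)=\inf_\Sigma\,\mathbb E\,\hat I_n(h_n,\Sigma).$$

Fix a grid $0=c_0<c_1<\dots<c_M<c_{M+1}=1$, and set $\mathcal I_n^X(0)=\mathcal I_n^X(c_1)$ and $\mathcal I_n^X(1)=0$. Then

$$\mathrm{AULC}_n^X=\sum_{j=0}^M\frac{\mathcal I_n^X(c_j)+\mathcal I_n^X(c_{j+1})}{2}\,(c_{j+1}-c_j). \tag{3}$$

### 3.3 Theoretical Properties

Appendix A states the following results with their hypotheses and proves them.

**(Lemma 1)** The bandwidth $h_n$ has order $n^{-2/d}$.

**(Lemma 2)** The expected variation lies between two expectations over a single pair of samples.

**(Proposition 1)** Underselection leaves a floor $\eta(1-c)$, while $\mathcal I_n^{X^*}(c)\to0$, at rate $O(n^{-2/d^*})$ for Lipschitz $m$.

**(Proposition 2)** For a non-affine $C^1$ signal, every $d$-dimensional subspace containing $X^*$ has variation $\Theta(n^{-2/d})$.

**(Corollary 1)** Eq. 1 holds on every fixed grid.

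The last three results contain Proposition 2, Proposition 3 and Corollary 1 of Anonymous (2026), respectively. The statements there about bandwidths follow from Lemma 1; Appendix A.6 gives them in almost-sure form.

## 4 DISCUSSION

The proof shows why no covariance assumption is needed. Every term in Eq. 2 is non-negative, so a lower bound may discard most of them. Close pairs in one small ball, examined along one coordinate, already contribute the full order $n^{-2/d}$.

The scope is that of the original theorem. It concerns the expected criterion for noiseless data, with $\Sigma$ optimized outside the expectation. It makes no claim about the subset that backward elimination returns on a particular sample.

## A THEORETICAL ANALYSIS

Throughout, $Y=m(X^*)$ with $m$ bounded on the support, $d^*=\dim X^*$, and $c\in(0,1)$ is fixed. Constants may depend on $c$, $m$ and the law of the features, but never on $n$ or $\Sigma$. Assumptions 1, 2 and 3 below are Assumptions 1, 3 and 4 of Anonymous (2026).

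### A.1 Bandwidth at Fixed Complexity

**Assumption 1.** *(Regular design). Each subspace considered has a compact regular support $\mathcal X$ and a density $p$ satisfying $0<p_{\min}\le p\le p_{\max}<\infty$ on the interior of $\mathcal X$.*

The only regularity we use is that the boundary of $\mathcal X$ has probability zero.

Write $s=n^{-2/d}$ and $\mu(t)=p_{\max}(2\pi t)^{d/2}$. Since $ns^{d/2}=1$, the Gaussian integral gives

$$n\,\mathbb E\,K_{ts}(x-X)\le\mu(t)\qquad\text{for all }x\in\mathbb R^d,\ t>0. \tag{4}$$

**Lemma 1.** *(Bandwidth bounds). Under Assumption 1, there is a constant $A$ such that, for all $n\ge2/c$ and $t>0$, almost surely*

$$h_n\le As\qquad\text{and}\qquad \mathbb P(h_n\le ts\mid X_1,X_2)\le\frac{\mu(t)+2/n}{1-c}.$$

*Proof.* Enclose $\mathcal X$ in a cube of side $L$. Partition it into $q^d$ equal cubes, where $q=\lfloor(cn/2)^{1/d}\rfloor$, and let $h=dL^2/q^2$ be their squared diameter. If a cube contains $N\geq 1$ sample points, each of them has $D_k\ge Ne^{-1/2}\ge N/2$. Every cube therefore contributes at most $2$ to $\sum_k1/D_k$, and $C_n(h)\le2q^d/n\le c$. Hence $h_n\le h\le As$, with $A=4dL^2(2/c)^{2/d}$.

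If $h_n\le ts$, the inequality $1-1/D_k\le D_k-1$ gives

$$1-c\le1-C_n(ts)\le\frac1n\sum_{k\ne i}K_{ts}(X_k-X_i).$$

The two terms with $\{k,i\}=\{1,2\}$ are at most $1$. Given $X_1,X_2$, every other term has mean at most $\mu(t)/n$, by Eq. 4. Markov's inequality completes the proof. □

### A.2 Reduction to a Pair of Samples

Define $a>0$ by $\mu(a)=(1-c)/8$.

**Lemma 2.** *(Pair bounds). Under Assumption 1, there is a constant $\kappa>0$ such that, for all large $n$ and all $\Sigma$, with $\Delta=T_1-T_2$,*

$$\kappa\,(n-1)\,\mathbb E\big[\Delta^2\,\mathbf 1\{\|X_1-X_2\|^2\le as\}\big]\;\le\;\mathbb E\,\hat I_n(h_n,\Sigma)\;\le\;n\,\mathbb E\big[\Delta^2K_{As}(X_1-X_2)\big].$$

*Proof.* We have

$$W_{11}\sum_iW_{1i}(T_i-T_1)^2\le V_1\le\sum_iW_{1i}(T_i-T_1)^2.$$

The left side keeps only the terms of $V_1$ with $i=1$ or $j=1$. The right side bounds a variance by the second moment about $T_1$. By exchangeability,

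$$(n-1)\,\mathbb E[W_{11}W_{12}\Delta^2]\le\mathbb E\,\hat I_n(h_n,\Sigma)\le(n-1)\,\mathbb E[W_{12}\Delta^2].$$

Since $h_n\le As$ and $D_1\ge1$, we have $W_{12}\le K_{As}(X_1-X_2)$. This proves the upper bound.

For the lower bound, condition on the first two observations, which fixes $\Delta$, and suppose $\|X_1-X_2\|^2\le as$. By $h_n\le As$ and Eq. 4, the conditional mean of $D_1$ is at most $b=2+\mu(A)$. So $D_1>4b$ has conditional probability at most $1/4$. By Lemma 1, the same holds for $h_n\le as$ once $n\ge16/(1-c)$. With conditional probability at least $1/2$ neither event occurs, and then

$$W_{11}W_{12}=\frac{K_{h_n}(X_1-X_2)}{D_1^2}\ge\frac{e^{-1/2}}{16b^2}.$$

Thus $\kappa=1/(64b^2)$ suffices. □

### A.3 Rejection of Underselection

Let $X^-\subsetneq X^*$.

**Assumption 2.** *(Relevant omitted information). For some $\eta>0$, $\mathrm{Var}(Y\mid X^-)\ge\eta$ almost surely.*

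**Proposition 1.** *(Underselection). Let $m$ be bounded and continuous $P_{X^*}$-almost everywhere, and let Assumption 1 hold.*

1. *Under Assumption 2, $\mathcal I_n^{X^-}(c)\ge\eta(1-c)$ for every $n>1/c$.*
2. *$\mathcal I_n^{X^*}(c)\to0$. If $m$ is Lipschitz on the support, then $\mathcal I_n^{X^*}(c)=O(n^{-2/d^*})$.*

*Proof.* (1) Given $X^-_{1:n}$, the weights are fixed, and the $T_i$ are independent with variance at least $\eta$. For $i\ne j$, the conditional mean of $(T_i-T_j)^2$ is therefore at least $2\eta$. Since $W_{ki}\le W_{kk}$,

$$\mathbb E[V_k\mid X^-_{1:n}]\ge\eta\Big(1-\sum_iW_{ki}^2\Big)\ge\eta(1-W_{kk}).$$

Averaging over $k$ gives $\eta(1-c)$, for every $\Sigma$.

(2) Apply the upper bound of Lemma 2 with $X=X^*$ and $\Sigma=0$, and bound the density of $X_2$ by $p_{\max}\mathbf 1_{\mathcal X}$. With $Z$ an independent standard Gaussian vector and $X'=X+\sqrt{As}\,Z$, the result is

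$$\mathcal I_n^{X^*}(c)\le\mu(A)\,\mathbb E\big[(m(X')-m(X))^2\,\mathbf 1\{X'\in\mathcal X\}\big].$$

As $X'\to X$, this tends to zero by bounded convergence. If $m$ is $\Lambda$-Lipschitz, it is at most $\mu(A)\Lambda^2Ad^*s$. □

### A.4 Rejection of Overselection

Let $X^+=(X^*,X^R)$ have dimension $d^+>d^*$. The added features $X^R$ need not be independent of $X^*$.

**Assumption 3.** *(Non-affine signal). The function $m$ is $C^1$ on a neighborhood of the support of $X^*$, and $\inf_\Sigma\mathbb E\|\nabla m(X^*)-\Sigma\|^2>0$.*

**Proposition 2.** *(Overselection). Under Assumptions 1 and 3, $\mathcal I_n^X(c)=\Theta(n^{-2/\dim X})$ for both $X=X^*$ and $X=X^+$. Consequently,*

$$\frac{\mathcal I_n^{X^+}(c)}{\mathcal I_n^{X^*}(c)}=\Theta\big(n^{2/d^*-2/d^+}\big)\to\infty.$$

*Proof.* Regard $m$ as a function of $X$ that ignores any added coordinates. Being $C^1$ near the compact set $\mathcal X$, it is Lipschitz on $\mathcal X$. The calculation in Proposition 1(2), applied to $X$, gives the upper bound.

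By Assumption 3, some partial derivative $\partial_\ell m$ is not constant on the interior of $\mathcal X$. By continuity, there are $\alpha\in\mathbb R$, $\gamma>0$ and two interior balls of a common radius $2\rho$ such that $\partial_\ell m\le\alpha-\gamma$ on the first and $\partial_\ell m\ge\alpha+\gamma$ on the second. Given $\Sigma$, choose the first ball if $\Sigma_\ell\ge\alpha$, and the second otherwise. On the chosen ball, $r(x)=m(x)-\Sigma x$ satisfies $|\partial_\ell r|\ge\gamma$.

Let $B$ be the concentric ball of radius $\rho$, and take $n$ so large that $\delta=\sqrt{as}<\rho$. For $x\in B$ and $\|u\|\le\delta$, let $u'$ be $u$ with its $\ell$-th coordinate negated. By the mean value theorem,

$$[r(x+u)-r(x)]^2+[r(x+u')-r(x)]^2\ge\tfrac12[r(x+u)-r(x+u')]^2\ge2\gamma^2u_\ell^2.$$

The two terms on the left have the same integral over $\|u\|\le\delta$. Therefore

$$\mathbb E\big[\Delta^2\,\mathbf 1\{\|X_1-X_2\|\le\delta\}\big]\ge p_{\min}^2\,\mathrm{vol}(B)\,\gamma^2\int_{\|u\|\le\delta}u_\ell^2\,du=\kappa'\delta^{d+2},$$

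where $\kappa'>0$ depends on neither $\Sigma$ nor $n$. Lemma 2 now gives

$$\mathcal I_n^X(c)\ge\kappa\kappa'(n-1)(as)^{1+d/2}\ge\tfrac12\kappa\kappa'a^{1+d/2}\,s. \qquad\square$$

### A.5 Consequence for AULC

**Corollary 1.** *(Subspace preference). Fix a finite complexity grid. Under the hypotheses of Proposition 1, including Assumption 2, $\mathrm{AULC}_n^{X^*}<\mathrm{AULC}_n^{X^-}$ for all large $n$. Under those of Proposition 2, $\mathrm{AULC}_n^{X^*}<\mathrm{AULC}_n^{X^+}$ for all large $n$.*

*Proof.* Eq. 3 is a linear combination of $\mathcal I_n^X(c_1),\dots,\mathcal I_n^X(c_M)$ whose coefficients are positive and depend only on the grid. For large $n$, the propositions give the strict inequality at each of these finitely many points. □

### A.6 Almost-Sure Bandwidth Scaling

The proof of Eq. 1 is now complete. Lemma 1 already shows that $h_n=\Theta(n^{-2/d})$ in probability. The original bandwidth statements do not specify a mode of convergence, so we record that they also hold almost surely.

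At bandwidth $as$, we have $1-W_{kk}\le U_k+U_k'$, where $U_k=\min\{1,\sum_{i<k}K_{as}(X_k-X_i)\}$ and $U_k'$ is defined likewise with $i>k$. Since $e^u\le1+2u$ on $[0,1]$, Eq. 4 gives

$$\mathbb E[e^{U_k}\mid X_{1:k-1}]\le e^{2\mu(a)}=e^{(1-c)/4}.$$

Hence $\mathbb E\exp(\sum_kU_k)\le e^{(1-c)n/4}$, and by symmetry the same bound holds for $\sum_kU_k'$. If $h_n\le as$, one of these two sums is at least $(1-c)n/2$. Markov's inequality yields

$$\mathbb P(h_n\le as)\le2e^{-(1-c)n/4}.$$

By the Borel–Cantelli lemma, almost surely $as<h_n\le As$ for all large $n$. In particular, $h_n^{X^+}/h_n^{X^*}=\Theta(n^{2/d^*-2/d^+})$ almost surely, and the Lipschitz rate in Proposition 1 can also be written as $O(h_n^{X^*})$.
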